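# On the Optimality of Misspecified Kernel Ridge Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) is known to be minimax optimal over the interpolation space $[\mathcal H]^s$ when $s>\alpha_0-1/\beta$, where $\alpha_0$ is the embedding index and $\beta$ the eigenvalue decay rate. Even for a Sobolev RKHS, this condition can fail once the design density vanishes at a point. We show that it is not needed. For every design with full support on a Lipschitz domain, a compact manifold or $\mathbb R^d$, and all $s,\theta\in(0,1)$, Sobolev KRR attains the rate $n^{-\theta}$ whenever any estimator does. The minimax exponent of each such design is $s/\max\{s+1/\beta,\alpha_0\}$. The same formula holds for every RKHS satisfying Moser's product inequality, and a data-driven KRR attains it. For $H^r(\mathbb R^d)$, KRR attains the minimax exponent of *every* probability measure if and only if $r\le d/2+1$. This range includes the Laplace and ReLU neural tangent kernels.

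## 1. Introduction

Let $(x_i,y_i)_{i=1}^n$ be independent observations from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\mu$ (the *design*) and regression function $f^*$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the KRR estimator is

$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$

We study its $L^2(\mu)$ error in the misspecified case $f^*\in[\mathcal H]^s$, $0<s<1$.

Zhang et al. (2023) asked whether KRR is minimax optimal for all such $s$. They proved that it is for a Sobolev RKHS and a design density bounded above and below. The density assumption gives $\alpha_0=1/\beta$, which makes the *hard regime* $s\le\alpha_0-1/\beta$ empty. For a Gaussian design, or a density vanishing polynomially along a decision boundary, this regime is not empty. There the known upper bound is roughly $n^{-s/\alpha_0}$, whereas the known lower bound is $n^{-s\beta/(s\beta+1)}$.

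This paper closes the gap for each individual design. The slower rate turns out to be the true one, even for estimators that know $\mu$. We prove three results.

- If $\mathcal H$ is a Sobolev RKHS or satisfies $\|f^2\|_{\mathcal H}\le C\|f\|_\infty\|f\|_{\mathcal H}$, then the embedding property is *necessary* for fast learning. This determines the minimax exponent of every fully supported design (Theorem 3.1).
- For a Sobolev RKHS, KRR attains every attainable power rate up to a constant. The embedding index is determined by the Minkowski dimension of $\mu$ (Theorem 3.3).
- All assumptions on the support can be dropped exactly when $r\le d/2+1$ (Theorem 3.5).

### 1.1 Related work

Caponnetto and De Vito (2007) proved optimality for $1\le s\le2$. Embedding properties were used for the misspecified case by Steinwart et al. (2009), Pillaud-Vivien et al. (2018) and Fischer and Steinwart (2020), and they remain a standard hypothesis (e.g., Wang, 2026). The closest results are those of Zhang et al. (2023) and Zhang, Li and Lin (2024), reviewed in Section 2.3. Their lower bounds over $[\mathcal H]^s$ depend only on the eigenvalues.

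For bounded responses, Jun et al. (2019) obtain the classical rate with a truncated, randomized KRR. We consider the whole ball of $[\mathcal H]^s$, for which that rate is generally unattainable. Pathak et al. (2024) characterize the minimax risk over ellipsoids by a variational problem, with an estimator built from its solution. That characterization does not decide whether ordinary KRR is optimal.

Gaïffas (2005) studied pointwise estimation under degenerate designs. Tomasini et al. (2022) analyzed noiseless Laplace KRR for particular targets and densities vanishing like $|x_1|^\chi$, rigorously in dimension one and by scaling arguments in general.

Our proofs use several existing ideas:

- Hiding a function between sample points is standard in optimal recovery (e.g., Krieg et al., 2022).
- Iterating a Faber–Krahn inequality comes from geometric analysis (Bakry et al., 1995; Carron, 1996).
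- The smooth functional calculus in Appendix A goes back to Dixmier (1960).
- The upper bounds start from the leave-one-out method (Mourtada and Rosasco, 2022), sampling inequalities (Wendland and Rieger, 2005) and penalized model selection (Birgé and Massart, 2001).

## 2. Preliminaries

### 2.1 Basic concepts

Let $\mathcal X$ be a separable metric space, $k$ a continuous kernel with $k(x,x)\le\kappa^2$, and $S$ the support of $\mu$. Write $\|f\|_2$ for the $L^2(\mu)$ norm, $\|f\|_\infty=\sup_S|f|$, and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. Balls $B(z,h)$ are open. Constants $c,C>0$ may depend on $\mathcal H$, $\mu$ and the fixed parameters, but not on $n$ or $f^*$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_i$ be the positive eigenvalues and orthonormal eigenfunctions of the integral operator $T\ne0$. If $T$ has finite rank, pad the eigenvalues with zeros. The interpolation space $[\mathcal H]^s$ has norm $\|\sum c_ie_i\|_{[\mathcal H]^s}^2=\sum\lambda_i^{-s}c_i^2$. Hölder's inequality gives

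$$\|g\|_{[\mathcal H]^s}\le\|g\|_2^{1-s}\|g\|_{\mathcal H}^s,\qquad g\in\mathcal H. \tag{1}$$

Fix $s\in(0,1)$ and $\sigma>0$. Let $\mathcal P_s$ consist of the distributions with marginal $\mu$, $\|f^*\|_{[\mathcal H]^s}\le1$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Define the approximation error

$$\mathcal A(\lambda)=\min_{g\in\mathcal H}\ \|g-f^*\|_2^2+\lambda\|g\|_{\mathcal H}^2 .$$

For $\rho\in\mathcal P_s$ and all $\lambda>0$,

$$\mathcal A(\lambda)=\sum_i\frac{\lambda}{\lambda_i+\lambda}\langle f^*,e_i\rangle^2\le\lambda^s. \tag{2}$$

We compare the minimax error and the risk of KRR:

$$\mathcal R_n=\inf\Big\{t:\ \exists\hat f,\ \sup_{\rho\in\mathcal P_s}\mathbb P\big(\|\hat f-f^*\|_2^2>t\big)\le\tfrac1{10}\Big\},\qquad \mathcal K_n(\lambda)=\sup_{\rho\in\mathcal P_s}\mathbb E\|\hat f_\lambda-f^*\|_2^2 .$$

The estimator $\hat f$ may depend on $\mu$, $s$ and $\sigma$. Markov's inequality gives $\mathcal R_n\le10\,\mathcal K_n(\lambda)$. The *minimax exponent* is $\theta^*=\sup\{\theta:\mathcal R_n=O(n^{-\theta})\}$. All our lower bounds use Gaussian noise.

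Finally, put

$$\mathcal N(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad \mathcal N_\infty(\lambda)=\sup_{0\ne f\in\mathcal H}\frac{\|f\|_\infty^2}{\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2},$$

so that $\mathcal N\le\mathcal N_\infty\le\kappa^2/\lambda$. With $O(\cdot)$ referring to $\lambda\to0$, define

$$1/\beta=\inf\{b>0:\mathcal N(\lambda)=O(\lambda^{-b})\},\qquad \alpha_0=\inf\{a>0:\mathcal N_\infty(\lambda)=O(\lambda^{-a})\}.$$

The first definition agrees with the usual one when $\lambda_i\asymp i^{-\beta}$. For $a\in(0,1)$, the bound $\mathcal N_\infty(\lambda)=O(\lambda^{-a})$ is equivalent to

$$\|f\|_\infty\le C\|f\|_2^{1-a}\|f\|_{\mathcal H}^a,\qquad f\in\mathcal H. \tag{3}$$

Indeed, take $\lambda=\|f\|_2^2/\|f\|_{\mathcal H}^2$ in one direction and use Young's inequality in the other. By (1), the embedding $[\mathcal H]^a\hookrightarrow L^\infty$ implies (3). Summing (3) over dyadic spectral blocks gives $[\mathcal H]^\alpha\hookrightarrow L^\infty$ for all $\alpha>a$. So $\alpha_0$ is the usual embedding index.

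### 2.2 Assumptions

We work under either of two assumptions. Neither restricts how $\mu$ distributes its mass on $S$.

**Assumption 2.1 (Product inequality).** $S=\mathcal X$, and every $f\in\mathcal H$ satisfies $f^2\in\mathcal H$ and $\|f^2\|_{\mathcal H}\le C\|f\|_\infty\|f\|_{\mathcal H}$.

This is Moser's inequality. It holds for Sobolev spaces on $\mathbb R^d$, compact manifolds and unimodular Lie groups (see Coulhon et al., 2001). It is immediate for squared norms of the form $\int f^2\,dm+\iint(f(x)-f(x'))^2\,dJ$, such as those on graphs and fractals.

For closed $\mathcal X\subseteq\mathbb R^d$ and $r>d/2$, let $H^r(\mathcal X)$ be the restriction of $H^r(\mathbb R^d)$ to $\mathcal X$, with any Hilbert norm equivalent to the quotient norm. Put $\nu=r-d/2$, the Matérn order.

**Assumption 2.2 (Sobolev RKHS).** $\mathcal H=H^r(\mathcal X)$, and one of the following holds:

- (a) $\nu<1$;
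- (b) $S$ is $\mathbb R^d$, the closure of a bounded Lipschitz domain, or a compact smooth submanifold without boundary.

Case (a) allows every probability measure. It covers the Laplace kernel ($\nu=1/2$). It also covers the ReLU neural tangent kernel with biases on the sphere, which has the same RKHS (Geifman et al., 2020; Chen and Xu, 2021).

### 2.3 Review of state-of-the-art results

**Proposition 2.3 (Zhang, Li and Lin, 2024, Theorems 1 and 2).** Let $\mathcal X\subset\mathbb R^d$ be compact, $\lambda_i\asymp i^{-\beta}$ and $\alpha_0<1$, and let the noise satisfy a Bernstein moment condition. At any fixed confidence level, suitably tuned KRR has squared error

- $O(n^{-s\beta/(s\beta+1)})$ if $s>\alpha_0-1/\beta$;
- $O(n^{-s/\alpha})$ for each $\alpha>\alpha_0$ otherwise.

In both cases the minimax error is at least of order $n^{-s\beta/(s\beta+1)}$.

## 3. Main Results

We first define a data-driven choice of $\lambda$. With $\mathbb K$ denoting kernel matrices, the leverage of a point $x$ is

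$$\ell^\lambda(x)=\sup_{f\ne0}\frac{f(x)^2}{n(\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2)}=\frac{k(x,x)-\mathbb K(x,X)(\mathbb K(X,X)+n\lambda)^{-1}\mathbb K(X,x)}{n\lambda}.$$

Call $\lambda\in\Lambda=\{2^{-j}:0\le j\le\ln^2n\}$ *admissible* if $\sup_S\ell^\lambda\le1/\ln^3n$. Among the admissible values, let $\hat\lambda$ minimize

$$\|y-\hat f_\lambda\|_n^2+\lambda\|\hat f_\lambda\|_{\mathcal H}^2+\operatorname{pen}(\lambda),\qquad \operatorname{pen}(\lambda)=\frac{\ln^3n}{n}\sum_{i=1}^n\ell^\lambda(x_i).$$

Set $\hat\lambda=1$ if no value is admissible. This rule uses only the data, the kernel and the set $S$.

**Theorem 3.1.** *Suppose that Assumption 2.1 or 2.2 holds. Let $s,\theta\in(0,1)$ and $a=s/\theta$. If $\mathcal R_n=O(n^{-\theta})$, then*

$$\mathcal N(\lambda)=O(\lambda^{s-a})\quad\text{and}\quad\mathcal N_\infty(\lambda)=O(\lambda^{-a}). \tag{4}$$

*Conversely, if (4) holds, then for each $\delta\in(0,1)$, all large $n$ and all $\rho\in\mathcal P_s$, with probability at least $1-\delta$,*

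$$\|\hat f_{\hat\lambda}-f^*\|_2^2\le\frac C\delta\Big(\frac{\ln^3n}{n}\Big)^\theta. \tag{5}$$

*Consequently $\hat f_{\hat\lambda}$ attains the minimax exponent for every $s\in(0,1)$, and*

$$\boxed{\ \theta^*=\frac{s}{\max\{s+1/\beta,\ \alpha_0\}}\ }$$

**Remark 3.2.** The lower bound holds for the given pair $(\mathcal H,\mu)$, rather than for a least favorable pair with the same indices. Hence, under either assumption, the exponent in the second case of Proposition 2.3 cannot be improved for any design or by any estimator.

### 3.1 Optimality for Sobolev RKHS

For Sobolev spaces the logarithm can be removed, and the embedding property has a geometric meaning. Consider the mass bound

$$\mu(B(z,h))\ge ch^D\qquad\text{for all }z\in S,\ 0<h\le1. \tag{6}$$

The infimum $\overline D\in[0,\infty]$ of the exponents for which (6) holds is the upper Minkowski dimension of $\mu$ (Falconer et al., 2020).

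**Theorem 3.3.** *Suppose that Assumption 2.2 holds. Let $s,\theta\in(0,1)$ and $a=s/\theta$. The following are equivalent:*

1. *Some estimator attains the rate $n^{-\theta}$, that is, $\mathcal R_n=O(n^{-\theta})$.*
2. *KRR attains it in expectation: $\mathcal K_n(n^{-\theta/s})=O(n^{-\theta})$.*
3. *Condition (4) holds.*

*The second bound in (4) is automatic if $a\ge1$. If $a<1$, it is equivalent to (6) with $D=2\nu a/(1-a)$. In particular, $\alpha_0=\overline D/(\overline D+2\nu)$, with $\alpha_0=1$ when $\overline D=\infty$.*

**Remark 3.4.** Whenever $\mathcal R_n\asymp n^{-\theta}$ with $\theta\in(0,1)$, KRR is therefore minimax optimal up to a constant. For $\sigma=0$, the same proof works for all $\theta>0$ with the condition on $\mathcal N$ deleted. So the noiseless minimax exponent is $s/\alpha_0$. It equals the exponent $s\beta$ suggested by Gaussian-design calculations (Bordelon et al., 2020) exactly when $\alpha_0=1/\beta$.

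The last theorem shows that the condition on the support cannot be dropped for smoother kernels.

**Theorem 3.5.** *Let $\mathcal H=H^r(\mathbb R^d)$ with $r>d/2$, and let $s\in(0,1)$.*

1. *If $r\le d/2+1$, then $\inf_\lambda\mathcal K_n(\lambda)=O(n^{-\theta})$ for every probability measure $\mu$ and every $\theta<\theta^*$.*
2. *If $r>d/2+1$, there are a compactly supported $\mu$ and $\theta,\varepsilon>0$ such that $\mathcal R_n=O(n^{-\theta})$, while $\inf_\lambda\mathcal K_n(\lambda)\ge cn^{-\theta+\varepsilon}$ for all large $n$.*

### 3.2 Sketch of proof

**The lower bound.** A function supported on a set of mass $1/(2n)$ is invisible with probability at least $1/2$. So the rate $n^{-s/a}$ forces the Faber–Krahn inequality

$$\|g\|_2^2\le A\,\mu(g\ne0)^{1/a}\|g\|_{\mathcal H}^2,\qquad g\in\mathcal H. \tag{7}$$

One application says little, because $\mu$ may put almost no mass where $g$ is large. We apply (7) to a nested sequence of cutoffs and iterate. This yields (3) with no doubling condition on $\mu$.

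**The upper bound.** The risk is bounded by a sum of in-sample errors, each multiplied by a factor involving its leave-one-out leverage. In the hard regime this factor can be large near holes in the sample. We compare a sample containing a hole with one in which $q$ extra points fill it. By exchangeability, a hole $B$ is then discounted by $(n\mu(B))^{-q}$. A fixed large $q$ outweighs the growth of the leverage.

## 4. Examples

**A vanishing density.** Let $\mathcal H=H^r([-1,1]^d)$ and let $\mu$ have density proportional to $|x_1|^\chi$, $\chi\ge0$. Then (6) holds with $D=\overline D=d+\chi$. Comparison with Lebesgue measure on the cube and on a subcube gives $\lambda_i\asymp i^{-2r/d}$. Hence

$$\mathcal R_n\asymp\inf_\lambda\mathcal K_n(\lambda)\asymp n^{-\frac{2rs}{2rs+d}}+n^{-\frac{s(2r+\chi)}{d+\chi}}.$$

The upper bound is Theorem 3.3. The lower bound follows from Lemma A.1 with $m\asymp n^{d/(2rs+d)}$, and from Lemma A.2 applied to a bump of radius $cn^{-1/(d+\chi)}$ at the origin.

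For instance, with $r=d=1$ and $\chi=2$, the minimax rate is $n^{-4s/3}$ when $s\le1/4$. For the Laplace kernel, the tuning in the hard regime is $n\lambda=n^{-1/(d+\chi)}$. This is the crossover ridge found by Tomasini et al. (2022).

**Unbounded designs.** If $S=\mathbb R^d$, as for a Gaussian design, then (6) fails for every $D$. Thus $\alpha_0=1$ and $\theta^*=s/\max\{s+1/\beta,1\}$. No estimator has an exponent above $s$, however smooth the Sobolev kernel is.

## 5. Conclusion and Discussion

For Sobolev spaces and spaces with a product inequality, the embedding index measures the statistical difficulty of the design. KRR attains the minimax exponent for all $s\in(0,1)$, including the hard regime.

Our comparison concerns power rates. For irregular designs whose minimax error oscillates between powers of $n$, we do not claim that KRR is within a constant of $\mathcal R_n$ at each $n$. We also leave open whether $\lambda$ can be chosen adaptively when the support is unknown.

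## Appendix A. Proof of Theorem 3.1

### A.1 Lower bounds for an arbitrary RKHS

**Lemma A.1.** *For all $m,n\ge1$, $\mathcal R_n\ge\frac18\min\{\lambda_m^s,\ \sigma^2m/(4n)\}$. Hence $\theta^*\le1$. If $\mathcal R_n=O(n^{-\theta})$ with $\theta=s/a\in(0,1)$, then $\mathcal N(\lambda)=O(\lambda^{s-a})$.*

*Proof.* We use Assouad's argument and may assume $\lambda_m>0$. Let $t^2=\min\{\lambda_m^s/m,\ \sigma^2/(4n)\}$ and $f_\omega=t\sum_{i\le m}\omega_ie_i$, with $\omega$ uniform on $\{\pm1\}^m$. These functions lie in the unit ball of $[\mathcal H]^s$.

Changing one sign gives sample laws with Kullback–Leibler divergence $2nt^2/\sigma^2\le1/2$, hence total variation distance at most $1/2$. So the signs of $\langle\hat f,e_i\rangle$ make at least $m/4$ errors in expectation, and therefore at least $m/8$ errors with probability at least $1/8$. Each error costs at least $t^2$. This proves the first claim, and $m=1$ gives $\theta^*\le1$.

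For large $m$, take $n=\lfloor\varepsilon m^{1/(1-\theta)}\rfloor$, with $\varepsilon$ so small that $\sigma^2m/(32n)>\mathcal R_n$. Then $\lambda_m^s\le8\mathcal R_n$, which gives $\lambda_m=O(m^{-1/(a-s)})$. If $a-s<1$, summation gives the bound on $\mathcal N$. Otherwise that bound follows from $\mathcal N(\lambda)\le\kappa^2/\lambda$. ∎

**Lemma A.2.** *If $g\in\mathcal H$ and $0<\mu(g\ne0)\le1/(2n)$, then $\mathcal R_n\ge(\|g\|_2^2/\|g\|_{\mathcal H}^2)^s$. Consequently $\mathcal R_n=O(n^{-s/a})$ implies (7).*

*Proof.* Let $f=g/\|g\|_{[\mathcal H]^s}$. With probability at least $1/2$, $f$ vanishes at every $x_i$. On this event the data have the same law under $f$ and $-f$. Any estimate is at distance at least $\|f\|_2$ from one of the two. So for one sign, the squared error is at least $\|f\|_2^2$ with probability at least $1/4$. Now apply (1).

For (7), let $v=\mu(g\ne0)>0$. If $v\le1/2$, use $n=\lfloor1/(2v)\rfloor\ge1/(4v)$. If $v>1/2$, use $\|g\|_2\le\kappa\|g\|_{\mathcal H}$. ∎

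**Lemma A.3.** *Suppose that (7) holds with $a\in(0,1)$. Let $U_0\supseteq U_1\supseteq\cdots$ be measurable sets with $\mu(\bigcap_jU_j)>0$. Suppose that $g_j\in\mathcal H$ equals $1$ on $U_{j+1}$, vanishes outside $U_j$, and satisfies $\|g_j\|_{\mathcal H}^2\le uK^j$. Then*

$$\mu(U_0)\ge K^{-a^2/(1-a)^2}(Au)^{-a/(1-a)}.$$

*Proof.* Put $v_j=\mu(U_j)$. By (7), $v_{j+1}\le\|g_j\|_2^2\le AuK^jv_j^{1/a}$. Iterating gives

$$v_0\ge v_J^{\,a^J}\prod_{j<J}(AuK^j)^{-a^{j+1}}.$$

The $v_J$ are bounded away from zero, so $v_J^{\,a^J}\to1$. Let $J\to\infty$. ∎

### A.2 Necessity of the embedding property

Suppose that (7) holds with $a<1$. We derive (3).

**Sobolev RKHS.** For $0<h\le1$, scaling the Fourier transform gives

$$\|\psi((\cdot-z)/h)\|_{\mathcal H}\le Ch^{-\nu}\|\psi\|_{H^r(\mathbb R^d)}. \tag{8}$$

For $z\in S$, take $U_j=B(z,(1+2^{-j})h/2)$. Their intersection contains $B(z,h/2)$, which has positive mass. By (8), standard smooth cutoffs between consecutive balls satisfy $\|g_j\|_{\mathcal H}^2\le Ch^{-2\nu}4^{j\lceil r\rceil}$. Lemma A.3 gives (6) with $D=2\nu a/(1-a)$. **This step uses no assumption on $S$.** Under Assumption 2.2, Lemmas E.1 and E.2 then give (3).

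**Product inequality.** Let $C_M\ge1$ be the constant in Assumption 2.1. Normalizing the sup norms and using $4fg=(f+g)^2-(f-g)^2$ gives

$$\|fg\|_{\mathcal H}\le C_M\big(\|f\|_\infty\|g\|_{\mathcal H}+\|g\|_\infty\|f\|_{\mathcal H}\big).$$

Fix $f\in\mathcal H$ with $\|f\|_\infty=1$. By induction, $\|f^m\|_{\mathcal H}\le(2C_M)^m\|f\|_{\mathcal H}$. The power series of $u_t=1-\cos(tf)$ therefore converges in $\mathcal H$, and $\|u_t\|_{\mathcal H}\le C\|f\|_{\mathcal H}$ for $|t|\le1$.

Since $u_{2t}=4u_t-2u_t^2$ and $\|u_t\|_\infty\le2$, we have $\|u_{2t}\|_{\mathcal H}\le(4+4C_M)\|u_t\|_{\mathcal H}$. Hence, for an integer $p$ depending only on $C_M$,

$$\|u_t\|_{\mathcal H}\le C(1+|t|)^p\|f\|_{\mathcal H}.$$

Let $G\in C_c^\infty(-1,1)$ be even with $G(0)=1$. Fourier inversion gives $G(v)=\int\cos(tv)\tilde G(t)\,dt$, where $|\tilde G(t)|\le C\|G\|_{C^{p+2}}(1+|t|)^{-p-2}$. Thus

$$1-G(f)=\int u_t\,\tilde G(t)\,dt\in\mathcal H,\qquad\|1-G(f)\|_{\mathcal H}\le C\|G\|_{C^{p+2}}\|f\|_{\mathcal H}.$$

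Put $c_j=\frac12-2^{-j-2}$. Choose such a function $G_j$ equal to $1$ on $[-c_j,c_j]$ and to $0$ outside $(-c_{j+1},c_{j+1})$, with $\|G_j\|_{C^{p+2}}\le C2^{j(p+2)}$. Let $U_j=\{|f|>c_j\}$ and $g_j=1-G_j(f)$. All $U_j$ contain the nonempty open set $\{|f|>1/2\}$, which has positive mass. Lemma A.3 gives

$$\|f\|_2^2\ge\mu(U_0)/16\ge c\|f\|_{\mathcal H}^{-2a/(1-a)}.$$

By homogeneity, this is (3).

### A.3 Conclusion

Suppose that $\mathcal R_n=O(n^{-\theta})$. Lemma A.1 gives the first bound in (4). The second is trivial for $a\ge1$, and follows from Lemma A.2 and Section A.2 for $a<1$. Proposition D.2 shows that (4) implies (5).

Finally, (4) holds when $a>\max\{s+1/\beta,\alpha_0\}$ and fails when $a$ is below this maximum. Together with $\theta^*\le1$, this gives the formula for $\theta^*$. ∎

## Appendix B. Proof of Theorem 3.3

Markov's inequality gives $2\Rightarrow1$, and Theorem 3.1 gives $1\Rightarrow3$. The geometric statements follow from Lemmas E.1 and E.2.

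For $3\Rightarrow2$, put $\lambda=n^{-1/a}$. If $a\ge1$, then $\lambda\ge1/n$. If $a<1$, then (6) holds with $1+2\nu/D=1/a$. In both cases Proposition D.1 and (2) give

$$\mathcal K_n(\lambda)\le C(\lambda^s+\lambda^{s-a}/n)=O(n^{-\theta}).\qquad∎$$

## Appendix C. Proof of Theorem 3.5

For $\nu<1$, part 1 follows from Theorem 3.3. Let $\nu=1$, $0<\theta_1<\theta^*$ and $a=s/\theta_1$. Lemma A.1 gives $\mathcal N(\lambda)=O(\lambda^{s-a})$. If $a\ge1$, conclude as in Appendix B.

If $a<1$, Section A.2 gives (6) with $D=2a/(1-a)$. By Lemma E.1, $S$ has sampling order $\nu'$ for every $\nu'\in(0,1)$. Proposition D.1 with $\lambda=n^{-1-2\nu'/D}\ge n^{-1/a}$ gives $\mathcal K_n(\lambda)\le C\lambda^s$. The resulting exponent tends to $\theta_1$ as $\nu'\uparrow1$, which proves part 1.

The rest of this appendix proves part 2.

### C.1 The design

Fix $0<\zeta<\min\{1,\nu-1\}$, so that $\mathcal H\hookrightarrow C^{1,\zeta}(\mathbb R^d)$. Choose $b>0$ so small that $a=s+b$ and $\tau=2\nu b/(1-b)$ satisfy

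$$0<\tau<s,\qquad b(1+b)<s,\qquad\zeta s(1-a)>(1-s)b.$$

Then choose $\alpha\in(a,1)$ so close to $a$ that

$$\frac{1+b}\alpha>\frac1a,\qquad\theta':=\frac{s-(1-s)b+\zeta s(1-\alpha)}{\alpha}>\frac sa .$$

For $j\ge1$, set

$$t_j=4^{-j},\quad m_j=t_j^\tau,\quad p_j=t_j^K,\quad h_j^2=p_j^{1/\alpha-1},\quad w_j^2=p_j^{(1+b)/\alpha}/m_j=p_j^\omega,$$

where $\omega=(1+b)/\alpha-\tau/K$. Take $K\ge2$ so large that $2w_j\le h_j\le t_j/4$ for all $j$, and

$$\omega>\frac1a,\qquad\frac1\alpha+\frac{2\nu-2}K<\frac1a. \tag{9}$$

All mass lies on the first coordinate axis. Let $\mu$ be the normalized sum of:

- the natural probability measure $\mu_0$ on the symmetric two-piece Cantor set in $[-2,-1]$ with contraction ratio $2^{-1/\tau}$;
- a unit atom at $0$;
- *heavy* atoms of weight $m_j$ at $t_j$ and at $t_j+w_j$;
- *light* atoms of weight $p_j$ at $z_j=t_j+h_j$.

The measure $\mu_0$ satisfies (6) with $D=\tau$. By Lemmas E.1 and E.2, it satisfies (3) with exponent $b$. In particular, its effective dimension is $O(\lambda^{-b})$.

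### C.2 An estimator with rate $n^{-s/a}$

**The Cantor set.** Apply KRR to the $n'$ observations in this set, with $\lambda=(n')^{-1/a}$, and output zero if $n'=0$. The approximation error under $\mu_0$ is at most $C\lambda^s$. Proposition D.1 gives conditional risk at most $C(1+n')^{-s/a}$, whose expectation is $O(n^{-s/a})$.

**Bounds at the atoms.** Suppose that a linear functional $F$ satisfies $|Fg|^2\le A_0\|g\|_2^2$ on $L^2$ and $|Fg|^2\le A_1\|g\|_{\mathcal H}^2$ on $\mathcal H$. Then (2) gives

$$|Ff^*|^2\le2A_0\,\mathcal A(A_1/A_0)\le2A_0^{1-s}A_1^s. \tag{10}$$

Clearly $|f^*(0)|\le C$. At a heavy atom $x$ of index $j$, (10) gives $(f^*(x)-f^*(0))^2\le Cm_j^{s-1}t_j^{2s}\le C$. Applying (10) to $g(z_j)-g(t_j)$ then gives

$$p_jf^*(z_j)^2\le Cp_j^{s/\alpha}.$$

For the linear extrapolation error

$$F_jg=g(z_j)-g(t_j)-\frac{h_j}{w_j}\big(g(t_j+w_j)-g(t_j)\big),$$

we may take $A_0=Cp_j^{-1-b/\alpha}$ and $A_1=Ch_j^{2+2\zeta}$. Hence $p_j|F_jf^*|^2\le Cp_j^{\theta'}$.

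**Estimation at the atoms.** At an atom $x$ of mass $\pi$, let $\bar f(x)$ be the mean response, or zero if $x$ is not sampled. Then

$$\pi\,\mathbb E(\bar f(x)-f^*(x))^2\le\sigma^2\min\{\pi,2/n\}+\pi f^*(x)^2e^{-n\pi}.$$

Use $\bar f$ at $0$ and at the heavy atoms. Each contributes at most $C\min\{\pi,1/n\}$, for a total of $O(\ln n/n)$. Treat the light atoms in three groups.

- If $\mu(\{z_j\})\ge\ln n/n$, use $\bar f$. The total is $O(\ln n/n)$.
- If $p_j\le n^{-\alpha/a}$, use zero. The total is at most $C\sum p_j^{s/\alpha}=O(n^{-s/a})$.
- Otherwise, extrapolate linearly from $\bar f(t_j)$ and $\bar f(t_j+w_j)$. The contribution is at most
$$C\Big(p_j^{\theta'}+\frac{p_jh_j^2}{nm_jw_j^2}\Big)=C\Big(p_j^{\theta'}+\frac{p_j^{-b/\alpha}}n\Big).$$
The two geometric sums total $O((\ln n/n)^{\theta'}+n^{b/a-1})=O(n^{-s/a})$.

Thus $\mathcal R_n=O(n^{-s/a})$.

### C.3 Every ridge parameter fails

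Let $A_X:\mathbb R^n\to L^2(\mu)$ map the responses to the KRR fit. Under Gaussian noise the risk equals

$$\mathbb E\|A_Xf^*(X)-f^*\|_2^2+\sigma^2\,\mathbb E\|A_X\|_{\rm HS}^2 .$$

For large $n$, let $j$ be the least index with $p_j\le1/(2n)$, so that $p_j\asymp1/n$. Let $C_*$ be a sufficiently large constant.

**Bias when $\lambda\ge C_*w_j^2$.** Let $v$ be the function $x\mapsto x_1-t_j$ multiplied by a smooth cutoff that equals $1$ within distance $t_j/4$ of the atom $t_j$ and vanishes beyond distance $t_j/2$. Its only nonzero values on $S$ are $v(t_j+w_j)=w_j$ and $v(z_j)=h_j$. Using (8),

$$\|v\|_2^2\asymp p_jh_j^2=p_j^{1/\alpha},\qquad\|v\|_{\mathcal H}^2\le Ct_j^{2-2\nu}.$$

Since $nm_j\to\infty$, with probability at least $1/3$ the atom $z_j$ is not sampled and $t_j$ is sampled at least $cnm_j$ times. On this event, comparing the noiseless fit $g$ of $v$ with the zero function gives

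$$\|g-v\|_n^2+\lambda\|g\|_{\mathcal H}^2\le\|v\|_n^2\le w_j^2 .$$

Hence $g(t_j)^2\le Cw_j^2/m_j=o(h_j^2)$ and $|g(z_j)-g(t_j)|\le Ch_j/\sqrt{C_*}$. So $|g(z_j)|\le h_j/2$, and $\|g-v\|_2^2\ge c\|v\|_2^2$. Taking $f^*=v/\|v\|_{[\mathcal H]^s}$ and using (1),

$$\mathcal K_n(\lambda)\ge cn^{-s(1/\alpha+(2\nu-2)/K)}. \tag{11}$$

**Variance when $\lambda<C_*w_j^2$.** Now $\lambda\le Cn^{-\omega}$. Let $M=2^l$ be the largest power of two not exceeding $\eta n^{b\omega}$, for a small constant $\eta$. Since $b\omega<1$, we have $n/M\to\infty$.

By (8), the indicator of each of the $M$ level-$l$ Cantor pieces agrees on $S$ with some $\phi\in\mathcal H$ satisfying $\|\phi\|_{\mathcal H}^2\le CM^{2\nu/\tau}=CM^{1/b-1}$. For each piece, Chebyshev's inequality gives $c/M\le\|\phi\|_n^2\le C/M$ with probability at least $1/2$. On that event the noiseless fit $g$ of $\phi$ satisfies

$$\|g-\phi\|_n^2+\lambda\|g\|_{\mathcal H}^2\le\lambda\|\phi\|_{\mathcal H}^2\le C\eta^{1/b}/M\le\|\phi\|_n^2/4 .$$

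So $\|g\|_{\mathcal H}\le\|\phi\|_{\mathcal H}$, and $g\ge1/2$ at some point of the piece. Inequality (3) for $\mu_0$ now gives $\|g\|_2^2\ge c/M$.

The $M$ vectors $\phi(X)\in\mathbb R^n$ are orthogonal. Summing over those that are nonzero,

$$\mathcal K_n(\lambda)\ge\sigma^2\,\mathbb E\sum_\phi\frac{\|A_X\phi(X)\|_2^2}{n\|\phi\|_n^2}\ge\frac{cM}n\ge cn^{-(1-b\omega)}. \tag{12}$$

By (9), the exponents in (11) and (12) are both strictly smaller than $s/a=1-b/a$. ∎

## Appendix D. Useful propositions for upper bounds

Let $\mathcal H=H^r(\mathcal X)$. We say that $S$ has *sampling order* $\nu'>0$ if there is $C_0\ge1$ such that

$$|f(x)|\le C_0\Big(\sup_Z|f|+h^{\nu'}\|f\|_{\mathcal H}\Big) \tag{13}$$

whenever $f\in\mathcal H$, $x\in S$, $h>0$, and $Z\subseteq S$ meets $B(z,h)$ for every $z\in S\cap B(x,C_0h)$.

**Proposition D.1.** *Let $f^*\in L^2(\mu)$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Suppose that one of the following holds:*

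- *(a) $\lambda\ge1/n$;*
- *(b) $S$ has sampling order $\nu'$, (6) holds with $D>0$, and $\lambda\ge n^{-1-2\nu'/D}$.*

*Then $\mathbb E\|\hat f_\lambda-f^*\|_2^2\le C\mathcal B$, where $\mathcal B=\mathcal A(\lambda)+\sigma^2\mathcal N(\lambda)/n$ and $C$ does not depend on $\lambda$.*

*Proof.* Keep $\gamma=n\lambda$ fixed while the sample size varies, and write $k_x=k(x,\cdot)$. For a finite sample $X$, counted with multiplicity, define

$$\Sigma_X=\gamma I+\sum_{x\in X}k_x\otimes k_x,\qquad f_X=\Sigma_X^{-1}\sum_{x\in X}f^*(x)k_x,\qquad\Delta_X=f^*-f_X,$$

$$\ell_X(x)=\langle k_x,\Sigma_X^{-1}k_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{\langle f,\Sigma_Xf\rangle},\qquad w_X=\Delta_X^2+\sigma^2\ell_X,\qquad W_X(Q)=\sum_{x\in X\cap Q}w_X(x).$$

**Step 1: total weight.** Let $X$ be an i.i.d. sample of size $m\ge n$. The minimizing property of $f_X$ gives $\mathbb E\sum_{x\in X}\Delta_X(x)^2\le m\mathcal A(\lambda)$. Also $\sum_{x\in X}\ell_X(x)=\operatorname{tr}(I-\gamma\Sigma_X^{-1})$. By Jensen's inequality, its mean is at most $\mathcal N(\gamma/m)\le(m/n)\mathcal N(\lambda)$. Thus

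$$\mathbb EW_X(S)\le m\mathcal B. \tag{14}$$

**Step 2: inserting points.** Let $X'$ be $X$ together with points $u_1,\dots,u_q\in Q$. Subtracting the normal equations gives

$$f_{X'}-f_X=\Sigma_X^{-1}\sum_l\Delta_{X'}(u_l)k_{u_l}. \tag{15}$$

Take the norm $\langle\cdot,\Sigma_X\cdot\rangle^{1/2}$ and apply Cauchy–Schwarz:

$$\sum_{x\in X}(\Delta_X-\Delta_{X'})(x)^2\le\Big(\sum_l\ell_X(u_l)\Big)\sum_l\Delta_{X'}(u_l)^2 .$$

Moreover $\ell_X\ge\ell_{X'}$ pointwise, while $\operatorname{tr}(I-\gamma\Sigma_X^{-1})\le\operatorname{tr}(I-\gamma\Sigma_{X'}^{-1})$. Therefore

$$\sum_{x\in X\cap Q}(\ell_X-\ell_{X'})(x)\le\sum_{x\in X}(\ell_X-\ell_{X'})(x)\le\sum_l\ell_{X'}(u_l).$$

Combining the two estimates,

$$W_X(Q)\le2\Big(1+\sum_l\ell_X(u_l)\Big)W_{X'}(Q). \tag{16}$$

**Step 3: leave one out.** Given a design sample $X$ of size $n$, the estimate $\hat f_\lambda(x)$ has mean $f_X(x)$. Its variance is at most $\sigma^2\sum_i\langle k_x,\Sigma_X^{-1}k_{x_i}\rangle^2\le\sigma^2\ell_X(x)$. So its mean squared error is at most $w_X(x)$.

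From now on let $X$ have size $m=n+1$. Let $X^i$ omit $x_i$, and put $\ell_i=\ell_{X^i}(x_i)$. By (15), $\Delta_{X^i}(x_i)=(1+\ell_i)\Delta_X(x_i)$. By the Sherman–Morrison formula, $\ell_i=(1+\ell_i)\ell_X(x_i)$. Exchangeability gives

$$\mathbb E\|\hat f_\lambda-f^*\|_2^2\le\frac1m\,\mathbb E\sum_{i=1}^m(1+\ell_i)^2w_X(x_i). \tag{17}$$

In case (a), $\ell_i\le\kappa^2/\gamma\le\kappa^2$, and (14) finishes the proof.

**Step 4: large leverage requires a hole.** In case (b), put $h_j=2^jn^{-1/D}$ for $j\ge0$, so that $h_j^{2\nu'}\le4^{j\nu'}\gamma$. Let $V_j$ be a maximal $h_j$-separated subset of $S$, and let $C_1=4C_0+3$. For $v\in V_j$, write

$$B_{j,v}=S\cap B(v,h_j),\qquad Q_{j,v}=\{x\in S:|x-v|\le C_1h_j\}.$$

For each $j$, the sets $B_{j,v}$ cover $S$, and the sets $Q_{j,v}$ overlap at most $(2C_1+1)^d$ times.

Call level $j$ *good at $x$* if $h_j>1$, or if $B_{j,v}$ contains at least two sample points whenever $x\in Q_{j,v}$. For a suitable $L_j=C4^{j\nu'}\ge1$, we claim that goodness implies

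$$\ell_X(u)\le\ell_{X^i}(u)\le L_j\quad\text{for all $i$ and all $u\in S$ with }|u-x|\le(C_1+1)h_j/2. \tag{18}$$

If $h_j>1$, this follows from $\ell_{X^i}\le\kappa^2/\gamma$. Otherwise take $z\in S\cap B(u,2C_0h_j)$ and $v\in V_j$ with $|v-z|<h_j$. Then $|v-x|\le C_1h_j$, so $X^i$ meets $B_{j,v}\subseteq B(z,2h_j)$. Inequality (13) at $u$, with $h=2h_j$, proves (18).

Let $E_{j,v}$ be the event that $B_{j,v}$ contains at most one sample point and $\sup_{B_{j,v}}\ell_X\le L_{j+1}$. If level $0$ is good at $x_i$, then $\ell_i\le L_0$. Otherwise let $j+1$ be the first good level. Then $h_j\le1$, and $x_i\in Q_{j,v}$ for some $v$ whose ball contains at most one sample point. By (18) at level $j+1$, the event $E_{j,v}$ occurs and $\ell_i\le L_{j+1}$. Hence

$$\sum_i(1+\ell_i)^2w_X(x_i)\le4L_0^2W_X(S)+4\sum_{j:\,h_j\le1}L_{j+1}^2\sum_{v\in V_j}\mathbf 1_{E_{j,v}}W_X(Q_{j,v}). \tag{19}$$

**Step 5: filling the hole.** Fix an integer $q>6\nu'/D$ and drop the subscripts $j,v$. Form $X'$ by adding $q$ independent draws $u_l\sim\mu$, and let $N$ count the points of $X'$ in $B$. If $E$ occurs and all $u_l\in B$, then $N\le q+1$. By (16),

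$$\mu(B)^q\,\mathbb E[\mathbf 1_EW_X(Q)]\le4qL_{j+1}\,\mathbb E\big[\mathbf 1_{\{u_1,\dots,u_q\in B\}}\mathbf 1_{\{N\le q+1\}}W_{X'}(Q)\big].$$

The last two factors are symmetric in the $m+q$ points. There are at least $m^q$ ordered $q$-tuples of distinct indices. When $N\le q+1$, at most $(q+1)!$ of them have all their points in $B$. Averaging over these tuples gives

$$\mathbb E[\mathbf 1_EW_X(Q)]\le\frac{4q\,(q+1)!\,L_{j+1}}{(m\mu(B))^q}\,\mathbb EW_{X'}(Q).$$

By (6), $m\mu(B)\ge c2^{jD}$. Sum over $v$, using the bounded overlap and (14). Then (17) and (19) yield

$$\mathbb E\|\hat f_\lambda-f^*\|_2^2\le C\mathcal B\Big(1+\sum_{j\ge0}2^{j(6\nu'-qD)}\Big)\le C\mathcal B.\qquad∎$$

**Proposition D.2.** *For any RKHS as in Section 2.1, (4) implies (5).*

*Proof.* Take $n$ large. Let $\lambda_-$ be the smallest element of $\Lambda$ with $\mathcal N_\infty(\lambda_-)\le n/\ln^2n$. By (4), there is $\lambda_*\in\Lambda$ with $\lambda_*\asymp(\ln^3n/n)^{1/a}$ and $\mathcal N_\infty(\lambda_*)\le n/(2\ln^3n)$. In particular $\lambda_*\ge\lambda_-$. We use three events, each of probability $1-O(1/\ln n)$ uniformly over $\mathcal P_s$.

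*Norm comparison.* View $T$ as an operator on $\mathcal H$ and let $T_X=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. We use the operator Bernstein inequality (Fischer and Steinwart, 2020, Theorem 27), applied as in Zhang et al. (2023, Proposition D.5). It gives, with probability at least $1-1/n$,

$$\big\|(T+\lambda)^{-1/2}(T-T_X)(T+\lambda)^{-1/2}\big\|\le\frac{4u}3+\sqrt{2u},\qquad u=\frac{\mathcal N_\infty(\lambda)}n\ln\frac{4n\mathcal N(\lambda)(\|T\|+\lambda)}{\|T\|}.$$

At $\lambda=\lambda_-$ we have $u=O(1/\ln n)$. Hence, for all $\lambda\ge\lambda_-$ and $f\in\mathcal H$,

$$\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2\le2\big(\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2\big). \tag{20}$$

In particular, $\lambda_*$ is admissible.

*Exclusion of small values.* If $\lambda=\lambda_-/2$ lies in $\Lambda$, there are deterministic $f\in\mathcal H$ and $x\in S$ with

$$f(x)^2>\frac n{\ln^2n}\big(\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2\big).$$

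By Markov's inequality, $\|f\|_n^2\le\|f\|_2^2\ln n$ with probability at least $1-1/\ln n$. Then $\ell^\lambda(x)>1/\ln^3n$. By monotonicity no value below $\lambda_-$ is admissible, so $\hat\lambda\ge\lambda_-$.

*Noise.* Put $\epsilon_i=y_i-f^*(x_i)$ and $\xi(\lambda)=\|(T_X+\lambda)^{-1/2}\frac1n\sum_i\epsilon_ik_{x_i}\|_{\mathcal H}^2$. Then $\mathbb E[\xi(\lambda)\mid X]\le\sigma^2\operatorname{pen}(\lambda)/\ln^3n$. Markov's inequality and a union bound give $4\xi(\lambda)\le\operatorname{pen}(\lambda)$ for all $\lambda\in\Lambda$.

Now work on these three events. Let $\hat f=\hat f_{\hat\lambda}$, let $g$ attain $\mathcal A(\lambda_*)$, and set $\lambda'=\min\{\hat\lambda,\lambda_*\}$. Define

$$U=\|\hat f-f^*\|_n^2+\hat\lambda\|\hat f\|_{\mathcal H}^2,\qquad V=\|g-f^*\|_n^2+\lambda_*\|g\|_{\mathcal H}^2,$$

$$Q=\|\hat f-g\|_n^2+\lambda'\|\hat f-g\|_{\mathcal H}^2\le2(U+V).$$

The definition of $\hat\lambda$ and Cauchy–Schwarz give

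$$U+\operatorname{pen}(\hat\lambda)\le V+\operatorname{pen}(\lambda_*)+2\sqrt{\xi(\lambda')Q}\le V+\operatorname{pen}(\lambda_*)+\operatorname{pen}(\lambda')+\frac{U+V}2 .$$

Since $\lambda'\in\{\hat\lambda,\lambda_*\}$, it follows that $U\le3V+4\operatorname{pen}(\lambda_*)$. By (20),

$$\|\hat f-g\|_2^2\le2Q\le16\big(V+\operatorname{pen}(\lambda_*)\big).$$

Finally, $\|g-f^*\|_2^2\le\mathbb EV\le\lambda_*^s$ and $\mathbb E\operatorname{pen}(\lambda_*)\le\mathcal N(\lambda_*)\ln^3n/n\le C\lambda_*^s$. Markov's inequality gives (5). ∎

## Appendix E. Auxiliary lemmas

**Lemma E.1.** *Let $\mathcal H=H^r(\mathcal X)$. Every support $S$ has sampling order $\nu'$ whenever $0<\nu'\le\nu$ and $\nu'<1$. The sets in Assumption 2.2(b), and the Cantor set of Appendix C, have sampling order $\nu$.*

*Proof.* Extend $f$ to $\mathbb R^d$ with comparable norm, and split its Fourier transform at frequency $1/t$. With $p=\lfloor\nu\rfloor+1$, Cauchy–Schwarz gives

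$$\sup|f_{\rm high}|\le Ct^\nu\|f\|_{\mathcal H},\qquad\sup|\nabla^pf_{\rm low}|\le Ct^{\nu-p}\|f\|_{\mathcal H}.$$

By Taylor's theorem, there is a polynomial $P$ of degree less than $p$ with

$$\sup_{B(x,2t)}|f-P|\le Ct^\nu\|f\|_{\mathcal H}. \tag{21}$$

The same argument applies with any $\nu'\in(0,\nu]$ in place of $\nu$. For $\nu'<1$ the polynomial is constant, and the first claim follows.

For the other claims we may assume that $h$ is small, since otherwise $|f(x)|\le\kappa\|f\|_{\mathcal H}$ suffices. By (21), it is enough to show $|P(x)|\le C\sup_{Z\cap B(x,2t)}|P|$ for some $t\asymp h$.

If $S$ is $\mathbb R^d$ or the closure of a bounded Lipschitz domain, then $S\cap B(x,t)$ contains a ball $B'$ of radius $ct$. Equivalence of norms on polynomials gives

$$\sup_{B(x,2t)}(|P|+t|\nabla P|)\le C\sup_{B'}|P|.$$

When $C_0\ge t/h\ge1$, every point of $B'$ is within $h$ of $Z\cap B(x,2t)$. So

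$$\sup_{B'}|P|\le\sup_{Z\cap B(x,2t)}|P|+C\frac ht\sup_{B'}|P|.$$

Taking $t/h$ to be a large constant proves the claim.

For a submanifold of dimension $m$, use finitely many smooth charts. By the trace theorem, $f$ in each chart extends boundedly to $H^{\nu+m/2}(\mathbb R^m)$. The preceding local argument then applies in $\mathbb R^m$.

For the Cantor set, take a construction interval containing $x$ whose length $t$ is comparable to, and a sufficiently large multiple of, $h$. Its $2^p$ descendants $p$ levels down are separated by at least $ct$. Hence $Z\cap B(x,2t)$ contains $p$ points of the axis separated by at least $ct/2$. Lagrange interpolation along the axis bounds $P(x)$. ∎

**Lemma E.2.** *Let $\mathcal H=H^r(\mathcal X)$ and suppose that $S$ has sampling order $\nu$. For $a\in(0,1)$, inequality (3) is equivalent to (6) with $D=2\nu a/(1-a)$.*

*Proof.* Assume (6), and let $f\in\mathcal H$ and $h\le1$. Every ball $B(z,h)$ with $z\in S$ contains a point of $S$ at which $f^2\le Ch^{-D}\|f\|_2^2$. Apply (13) with $Z$ the set of all such points:

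$$\|f\|_\infty^2\le Ch^{-D}\big(\|f\|_2^2+h^{D+2\nu}\|f\|_{\mathcal H}^2\big).$$

Setting $\lambda=h^{D+2\nu}$ gives $\mathcal N_\infty(\lambda)\le C\lambda^{-a}$, which is equivalent to (3).

Conversely, apply (3) to a smooth bump of height one centered at $z\in S$ and supported in $B(z,h)$. By (8), $1\le C\mu(B(z,h))^{1-a}h^{-2\nu a}$. This is (6). ∎
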